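# Generalized Q-learning: Tight Lower Bounds for Non-expansive Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Szepesvári and Littman build Q-learning algorithms by feeding bootstrapped targets to an estimation method, and they obtain convergence from non-expansion properties of that method. We determine how fast such algorithms can be under synchronous sampling. The methods we consider may be nonlinear, may change over time, and may remember every target a state has received. We require that they be non-expansive, monotonic, the same at every state, and unbiased between actions with identical targets. With $H=1/(1-\gamma)$, every such method needs $\tilde\Omega(H^4/\epsilon^2)$ samples per state-action pair to estimate the optimal values of Markov decision processes to a small accuracy $\epsilon$. For generalized Markov decision processes with state-dependent summary operators it needs $\tilde\Omega(H^5/\epsilon^2)$. The hard models have deterministic rewards and polynomially many states. Both bounds are tight up to logarithms, and both exceed the cost of model-based learning by a factor of $H$. If rewards may carry noise of variance at most one, the same lower bounds hold for all non-expansive methods whose estimates stay in $[-H,H]$. The main tool is a coupling that hides the identity of the best action in old samples.

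## 1 INTRODUCTION

An agent that sees sampled transitions can estimate optimal values in two ways. It can build a model and solve it, or it can turn each transition into a *target*, the reward plus the discounted current value of the next state, and keep a running summary of these targets.

Szepesvári and Littman [17, Section 3.2] describe the second approach in general terms. The summary need not be a weighted average: any consistent "method" with suitable non-expansion properties gives a convergent algorithm. The maximum over actions may also be replaced by another non-expansion.

This freedom raises a quantitative question. Write $H=1/(1-\gamma)$, and let $\tilde O$ and $\tilde\Omega$ hide logarithmic factors. In a Markov decision process (MDP), model-based learning reaches accuracy $\epsilon$ with $\tilde O(H^3/\epsilon^2)$ samples per state-action pair [1]. Ordinary Q-learning with constant or rescaled linear learning rates needs about $H^4/\epsilon^2$ [9]. Analyses that use only the contraction property give $H^5/\epsilon^2$ [4, 19]. Can a better method close these gaps?

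We show that it cannot, for a broad class of non-expansive methods. Section 2 states the lower bounds, Section 3 proves them, and Section 4 gives applications and matching upper bounds. Two supporting proofs are in the appendices.

### 1.1 GENERALIZED MDPS

A *generalized MDP* has finite sets $X$ of states and $A$ of actions, a transition function $P$, expected rewards $R(x,a)\in[-1,1]$, and a discount factor $\gamma$. We assume $1/2\le\gamma<1$ throughout.

Each state has a *summary operator* $\bigotimes_x:\mathbb R^A\to\mathbb R$. It is a non-expansion in the max norm, and it is *conservative*: its value lies between the smallest and largest of its arguments. The optimal values solve
$$Q^*(x,a)=R(x,a)+\gamma\sum_yP(x,a,y)V^*(y),\qquad V^*(x)=\bigotimes\nolimits_xQ^*(x,\cdot).$$
They are unique and lie in $[-H,H]$. These are the expected-value models of [17]. An MDP is the case $\bigotimes_x=\max$.

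Sampling is *synchronous*. In each round $t=0,\dots,T-1$, every pair $(x,a)$ independently produces a next state $y_t(x,a)$ and a reward $r_t(x,a)$. Rewards are *deterministic* if $r_t(x,a)=R(x,a)$. They are *mildly noisy* if $r_t(x,a)$ has mean $R(x,a)$, variance at most $1$, and absolute value at most $2H$. A noisy reward may be correlated with the next state.

### 1.2 TARGET RULES

A *target rule* is a family of functions $M^x_{t,a}$, used as follows:
$$Q_t(x,a)=M^x_{t,a}(Z_t(x)),\qquad V_t(x)=\bigotimes\nolimits_xQ_t(x,\cdot),$$
$$z_t(x,a)=r_t(x,a)+\gamma V_t(y_t(x,a)).$$
Here the *history* $Z_t(x)=(z_s(x,a'))_{s<t,\,a'\in A}$ lists all the targets that $x$ has received. The rule may depend on $X$, $A$, $\gamma$ and $T$, but it is otherwise fixed before the model is chosen.

The final estimate of $V^*(x)$ is a *read-out* $\hat V(x)=\psi^x(Z_T(x))$. The function $\psi^x$ may use $\bigotimes_x$, and it is $\Lambda$-Lipschitz in the max norm for some $\Lambda\ge1$.

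The rule is *non-expansive* if every $M^x_{t,a}$ is 1-Lipschitz in the max norm. The usual read-out $\hat V=V_T$ then has $\Lambda=1$. For example, suppose that $Q_{t+1}(x,a)=m_t(Q_t(x,a),z_t(x,a))$, where
$$|m_t(q,z)-m_t(q',z')|\le G_t|q-q'|+(1-G_t)|z-z'|,\qquad 0\le G_t\le1.$$
This inequality gives Conditions 1, 2 and 4 of [17, Theorem 3.1]. By induction, it also makes the rule non-expansive.

We treat two types of non-expansive rule.

- A rule is *regular* if its functions are monotonic and do not depend on $x$, and if $M_{t,a}$ does not depend on $a$ on histories in which, in each round, all actions had the same target.
- A rule is *bounded* if its functions take values in $[-H,H]$. It need not be monotonic, and it may differ from state to state.

## 2 LOWER BOUNDS FOR TARGET RULES

In both theorems, $c$ and $C$ are positive absolute constants.

**Theorem 1** *Let $|A|=2$, $T\ge H^2$ and $|X|\ge(\Lambda T)^C$. For every non-expansive target rule that is regular or bounded, and every $\Lambda$-Lipschitz read-out, there are an MDP and a state $x$ such that*
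$$\big|\mathbb E\hat V(x)-V^*(x)\big|\ \ge\ \frac{c\,H^2}{\Lambda\sqrt{T\log T}}.$$
*The rewards are deterministic if the rule is regular, and mildly noisy otherwise.*

**Theorem 2** *Let $|A|=4$, $T\ge H^3$ and $|X|\ge(\Lambda T)^C$. For every rule and read-out of the kind in Theorem 1, there are a generalized MDP and a state $x$ such that*
$$\big|\mathbb E\hat V(x)-V^*(x)\big|\ \ge\ \frac{c\,H^{5/2}}{\Lambda\sqrt T\,\log T}.$$
*The rewards are as in Theorem 1. The summary operators vary with the state, are monotonic, and commute with the addition of constants.*

A rule may ignore its last rounds, so a lower bound for $T$ rounds also applies to shorter runs. Take $\Lambda=1$, and let $\epsilon$ be below a suitable absolute constant. Expected error $\epsilon$ on all models with $\mathrm{poly}(H/\epsilon)$ states then requires $\tilde\Omega(H^4/\epsilon^2)$ rounds for MDPs and $\tilde\Omega(H^5/\epsilon^2)$ rounds for generalized MDPs.

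The intuition is as follows. A reward $H$ steps away reaches the estimate along a chain of $H$ samples, taken in time order. The delays along such a chain add up to at most $T$. Most links therefore use one of the latest $O(T/H)$ samples at their state.

We give one action at each state an advantage too small to detect from $T/H$ samples. Older samples do reveal the advantage. But every chain contains few old samples, and a non-expansive rule cannot amplify their effect.

## 3 THE HARD MODELS

We first work with infinite *ideal* models, and then replace them by finite ones. Put $L=\lfloor H\rfloor$ and $\delta=1/(25H^2)$. Let $[u]$ denote $u$ clipped to $[-1,1]$, and let $\xi$ denote a standard normal variable.

### 3.1 THE IDEAL MODELS

A state has a *layer* $k\in\{0,\dots,L\}$, a real *level* $\ell$, and a *sign* $b=\pm1$. The *root* has layer $L$, level $0$ and a uniformly random sign. A state in layer $0$ is absorbing with reward $[\ell]$. By this we mean that all its actions return to it and pay that reward. Absorbing states use the max operator.

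Fix $g\ge0$. In layers $k\ge1$, the actions $a=\pm1$ behave as follows. With probability $\delta$ they lead to the *filler*, described below. Otherwise they pay nothing and lead to a state in layer $k-1$ with a new uniform sign. The level of that state is determined by
$$D=abg+\sigma\xi. \tag{1}$$

**Model I** (for Theorem 1). We take $\sigma=L^{-1/2}$. The new level is $\ell+D$, and all summary operators are max.

**Model II** (for Theorem 2). We take $\sigma=(8\log 4L)^{-1/2}$. The new level is $D$. Two further actions pay $+1$ and $-1$ and lead to absorbing states with those same rewards. At a state of level $\ell$ in a layer $k\ge1$, the summary of $q\in\mathbb R^A$ is
$$\operatorname{median}\Big(\min_aq(a),\ \ \max\{q(+1),q(-1)\}+H\ell,\ \ \max_aq(a)\Big).$$
This is a monotonic, conservative non-expansion that commutes with the addition of constants. It is $H$-Lipschitz in $\ell$.

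For a regular rule, the filler is an absorbing state whose reward is chosen uniformly from $[-1,1]$. For a bounded rule, it is a single absorbing state with reward $0$, and the transition into it pays a reward uniform on $[-2H,2H]$. In both cases the filler contributes zero to expected values. It is needed only for the passage to finite models.

A bounded rule may depend on the name $x\in X$ of a state. In that case we reserve fixed names for the root, the filler, and the two extra absorbing states. Every other ideal state draws a name independently and uniformly from the rest of $X$.

**Lemma 1** *In both models, the optimal value of the root is $0$ if $g=0$. It is at least $HLg/10$ if $Lg\le1/2$.*

Proof: See Appendix A. Q.E.D.

To run a rule on an ideal model, we let every sampled transition to the next layer lead to a fresh state, which has its own independent samples in all earlier rounds. The estimate at the root is then computed on a finite tree. Its vertices are the sequences
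$$e=((t_1,a_1),\dots,(t_j,a_j)),\qquad 0\le j\le L,\quad T=t_0>t_1>\dots>t_j\ge0,\quad a_i=\pm1.$$
The empty sequence is the root. Any other vertex $e$ stands for the state that its parent reached with action $a_j$ in round $t_j$. The parent reads only $V_{t_j}$ at that state.

Let $D_e$ be the variable (1) for this transition. We define $D_e$ at every non-root vertex, and ignore it if this transition or one above it goes to the filler. On vectors indexed by the non-root vertices, define the *path norm*
$$\|d\|_{\rm path}=\max_e\sum_{e'\preceq e}|d_{e'}|,$$
where the sum runs over the nonempty prefixes of $e$.

**Lemma 2** *Fix the names, the set of transitions that go to the filler, and the targets of those transitions. Then the estimate at the root is an $H\Lambda$-Lipschitz function of $(D_e)$ in the path norm.*

Proof: Let $U_t(u)$ be the value of $V_t$ at an absorbing state with a given name and reward $u$. Its targets are $u+\gamma U_s(u)$. Since $1+\gamma H=H$, induction shows that $U_t$ is $H$-Lipschitz.

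In Model I, levels affect the computation only in layer $0$. There they are sums of the $D_e$ along paths. Every later operation before the read-out is a non-expansion.

In Model II, change $(D_e)$ by a vector $d$. The value at $e$ changes by at most $H|d_e|$ plus the largest change at a child of $e$. The targets of the two extra actions do not change. Induction from the leaves gives the claim. Q.E.D.

### 3.2 HIDING THE BEST ACTION IN OLD SAMPLES

Write $D^g$ for the random vector $(D_e)$ with parameter $g$, and put $\kappa=\log(4T+2)$. The next lemma is the central step.

**Lemma 3** *There is a coupling of $D^g$ and $D^0$ such that*
$$\mathbb E\|D^g-D^0\|_{\rm path}\le\frac{2g^3T}{\sigma^2}+\frac{2g^2}{\sigma}\sqrt{TL\kappa}.$$

Proof: Order the children of each vertex from the latest round to the earliest, and let $n(e)\ge1$ be the position of $e$ among its siblings. A vertex at depth $j$ has $n(e)\le2(t_{j-1}-t_j)$. Hence, for every $e$,
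$$\sum_{e'\preceq e}n(e')\le2T. \tag{2}$$

Give each vertex $v$ a uniform sign $b_v$ and a standard Brownian motion $B_v$, all independent. Let
$$Y_v(u)=gb_vu+\sigma B_v(u).$$
By Bayes' rule, the conditional mean of $b_v$ given $Y_v$ up to time $u$ is $\tanh(gY_v(u)/\sigma^2)$. Therefore
$$W_v(u)=Y_v(u)-g\int_0^u\tanh\big(gY_v(w)/\sigma^2\big)\,dw$$
is a continuous martingale in the filtration of $Y_v$, with quadratic variation $\sigma^2u$. By Lévy's characterization, $W_v/\sigma$ is a standard Brownian motion. This is the innovation process of filtering theory [11].

For a child $e$ of $v$ with last action $a$ and position $n$, set
$$D^g_e=a\big(Y_v(n)-Y_v(n-1)\big),\qquad D^0_e=a\big(W_v(n)-W_v(n-1)\big).$$
Both vectors have the required laws. Since $|\tanh u|\le|u|$,
$$|D^g_e-D^0_e|\le\frac{g^2}{\sigma^2}\big(g\,n(e)+\sigma\beta_e\big),\qquad \beta_e=\int_{n(e)-1}^{n(e)}|B_v(u)|\,du. \tag{3}$$

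For $\theta>0$, Jensen's inequality gives $\mathbb E\exp(\theta\beta_e)\le2\exp(\theta^2n(e)/2)$. The variables $\beta_{e'}$ along one path are independent, because they use different Brownian motions. By (2),
$$\mathbb E\exp\Big(\theta\sum_{e'\preceq e}\beta_{e'}\Big)\le2^L\exp(\theta^2T).$$
There are at most $(2T+1)^L$ vertices. Summing over them and applying Jensen's inequality again,
$$\mathbb E\|\beta\|_{\rm path}\le L\kappa/\theta+\theta T.$$
The best $\theta$ makes the right side $2\sqrt{TL\kappa}$. Combining this with (2) and (3) proves the lemma. Q.E.D.

### 3.3 PROOF OF THE LOWER BOUNDS

Set
$$g_*=\frac{\sigma}{200\Lambda}\sqrt{\frac L{T\kappa}},\qquad \Delta=\frac{HLg_*}{10}.$$
The assumptions on $T$ give $Lg_*\le1/2$ in both models.

**Lemma 4** *Under the assumptions of the corresponding theorem, for each $g\in\{0,g_*\}$ there is a random finite model on $X$, of the kind stated in that theorem, with the following properties.*

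1. *Its distribution depends on the rule only through the type, regular or bounded.*
2. *The optimal value of its root is always within $\Delta/10$ of the ideal one.*
3. *The expected estimate at its root, averaged over the model and the samples, is within $\Delta/10$ of the ideal one.*

Proof: See Appendix B. Q.E.D.

Proof of Theorems 1 and 2: At $g=g_*$, each term of the bound in Lemma 3 is at most $Lg_*/(100\Lambda)$. Use the same names and filler variables in the two ideal runs. By Lemma 2, their expected estimates differ by at most $HLg_*/50=\Delta/5$. By Lemma 1, their optimal values differ by at least $\Delta$.

Now pass to the two random finite models. By Lemma 4,
$$\big|\mathbb E_{g_*}\hat V-\mathbb E_0\hat V\big|\le\tfrac25\Delta,\qquad \mathbb E_{g_*}V^*-\mathbb E_0V^*\ge\tfrac45\Delta \tag{4}$$
at the root. So one of the two has average bias at least $\Delta/5$ in absolute value, and the same holds for one of its realizations. Finally,
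$$\Delta=\frac{\sigma HL^{3/2}}{2000\Lambda\sqrt{T\kappa}},\qquad L\ge H/2.$$
Substituting the two choices of $\sigma$ gives the two bounds. Q.E.D.

## 4 APPLICATIONS

Rewards are deterministic in this section.

### 4.1 VARIANTS OF Q-LEARNING

The following rules are regular and non-expansive, provided that they start from a constant table and that their schedules are fixed in advance and shared by all state-action pairs:

- Q-learning with any sequence of learning rates in $[0,1]$;
- batched updates, delayed target tables, and averaging of iterates;
- updates with a clipped temporal-difference error, $q+\alpha_t\,\mathrm{clip}(z-q)$, with $\alpha_t\in[0,1]$;
- trimmed means, or medians of means, of past targets;
- any of these with predetermined bonuses or penalties.

In an MDP, we may also replace the maximum by any monotonic non-expansion of the tables, such as log-sum-exp or a max-min over an ensemble. To represent such an algorithm, let every $M_{t,a}$ return the value that the state passes to its predecessors. Theorem 1 shows that none of these algorithms attains the model-based rate.

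### 4.2 AVERAGING AND EXTRAPOLATION

The theorems bound the bias, so averaging independent runs of length $T$ does not help, however many runs are used.

Nor can the bias be removed by extrapolation with moderate coefficients. Let $\hat V=\sum_iw_i\hat V_i$, where $\sum_i|w_i|\le\Lambda$ and each $\hat V_i$ is a 1-Lipschitz read-out of its own regular non-expansive rule. Then $\hat V$ is a convex combination of the read-outs $\pm\Lambda\hat V_i$. Each of these satisfies (4) on the same pair of random models. Hence $\hat V$ satisfies (4), and both lower bounds apply to it.

### 4.3 MATCHING UPPER BOUNDS

For MDPs with rewards in $[0,1]$ and $\epsilon\le1$, Li et al. [9] prove that ordinary Q-learning with suitable rates has max-norm error at most $\epsilon$, with probability $1-p$, once
$$T\ge C'H^4\epsilon^{-2}\log^4T\,\log(|X||A|T/p),$$
where $C'$ is an absolute constant. An affine change of scale covers rewards in $[-1,1]$. So Theorem 1 is tight for regular rules with $\Lambda=1$, up to logarithms.

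For generalized MDPs, use phased Q-learning [6]. Start from zero and run $K$ phases of $n$ rounds. Keep the table fixed during a phase, and then replace each entry by the mean of its targets from that phase. This rule is regular and non-expansive.

By Hoeffding's inequality, with probability $1-p$ every phase differs from an exact backup by at most $H\sqrt{2\log(2K|X||A|/p)/n}$. By contraction, the final error is at most
$$\gamma^KH+H^2\sqrt{2\log(2K|X||A|/p)/n}.$$
Taking $K=\lceil H\log(2H/\epsilon)\rceil$ gives $T=\tilde O(H^5/\epsilon^2)$, which matches Theorem 2.

By comparison, let $\hat P$ be the empirical transition function from all $T$ rounds. By contraction, solving the empirical model gives error at most $H\|(\hat P-P)V^*\|$. Hoeffding's inequality makes this $\tilde O(H^2/\sqrt T)$.

| model | best regular non-expansive rule ($\Lambda=1$) | model-based learning |
|---|---|---|
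| MDP | $\tilde\Theta(H^4/\epsilon^2)$ | $\tilde O(H^3/\epsilon^2)$ [1] |
| generalized MDP | $\tilde\Theta(H^5/\epsilon^2)$ | $\tilde O(H^4/\epsilon^2)$ |

Table 1: Samples per state-action pair, for small $\epsilon$.

Our hard models have polynomial size, so the hidden factors of $\log|X|$ do not affect these comparisons.

### 4.4 VARIANCE REDUCTION

Receiving only one number per transition is not by itself an obstacle. Variance-reduced Q-learning attains $\tilde O(H^3/\epsilon^2)$ in MDPs for $\epsilon<1$ [20], and it can be written as a target rule.

Each state keeps a table $q$ and an earlier copy $\bar q$. It passes the value $0$ in round $0$, so that $z_0=R$. During a recentering batch it passes $\max\bar q$ and records the mean target $\bar z$. In all other rounds it passes $\max q-\max\bar q$ and updates
$$q\leftarrow(1-\alpha_t)q+\alpha_t(z_t-z_0+\bar z).$$
The entries of $q$ are 3-Lipschitz in the history, so the passed values are 6-Lipschitz. This rule escapes Theorem 1 through its subtractions, which make it neither non-expansive nor monotonic.

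## 5 CONCLUSIONS

### 5.1 RELATED WORK

The closest result is that of Li, Cai, Chen, Wei and Chi [9]. They prove an $\tilde\Omega(H^4/\epsilon^2)$ bound for the ordinary update with constant or rescaled linear rates, by tracking the overestimation caused by the maximum [18]. A recent survey [3] presents their analysis as the state of the art, and Peng [14] builds on its constant-rate version. Salgia and Chi [15] prove related lower bounds for federated Q-learning.

Theorem 1 removes the restrictions on the rates, on the linear form of the update, and on memory. The price is a larger example, since the one in [9] has four states.

Wainwright [19] and Chen et al. [4] obtain $H^5$ upper bounds from general analyses of contractive stochastic approximation. For MDPs these bounds are loose [9]. Theorem 2 shows that the fifth power is correct for generalized MDPs. We know of no earlier lower bound of this order for generalized Q-learning.

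Averaging [10] and extrapolation [21] are known to improve asymptotic behavior on a fixed model, under suitable conditions. This does not conflict with our bounds, because our models depend on $T$.

Several ingredients of the proof are borrowed. The difficulty of estimating a function with a kink, here $\max(g,-g)$, is familiar in statistics [2]. Couplings through a conditional drift are due to Föllmer; see Lehec [8]. The sample tree resembles that of sparse sampling [5], and Appendix B is a propagation-of-chaos argument [16]. The max-min ensemble of Section 4.1 is from [7]. The step specific to this paper is to run the coupling backward in sampling time, so that its cost is controlled by the delay budget (2).

### 5.2 FUTURE WORK

Our results concern value estimation under synchronous sampling. They do not cover adaptive sampling, replay, eligibility traces, or the quality of the greedy policy. Data-dependent learning rates are covered only when the resulting rule is non-expansive. We do not know whether the dependence on $\Lambda$ is sharp, whether constant-size models suffice, or whether reward noise can be avoided for bounded rules.

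### 5.3 CONCLUSION

Non-expansion makes convergence proofs apply to many methods and models at once. For regular target rules, it also fixes the best worst-case rate, up to logarithms: $H^4/\epsilon^2$ for MDPs and $H^5/\epsilon^2$ for generalized MDPs. Simple averaging of targets already attains both.

## A VALUES OF THE IDEAL MODELS

We prove Lemma 1. Let $\bar\gamma=\gamma(1-\delta)$. Since $H\ge2$, we have $\gamma^L\ge1/4$ and $(1-\delta)^L\ge0.98$. Thus $\bar\gamma^L\ge0.24$. Square brackets denote clipping throughout.

In Model I, the optimal value in layer $k$ at level $\ell$ is
$$H\bar\gamma^k\,\mathbb E\big([\ell+kg+\sigma\sqrt k\,\xi]\big).$$
This follows by induction: the expression is nondecreasing in $\ell$, so the action $a=b$ is optimal. The root therefore has value $H\bar\gamma^Lf(Lg)$, where $f(u)=\mathbb E([u+\xi])$. We have $f(0)=0$, and $f'(u)=\Pr(|u+\xi|\le1)\ge1/2$ for $0\le u\le1/2$. The claim follows.

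In Model II, the two extra actions have optimal Q-values $\pm H$. By induction, the optimal value in layer $k$ at level $\ell$ is $H[\ell+m_k]$, where
$$m_0=0,\qquad m_k=\bar\gamma f(m_{k-1}+g),\qquad f(u)=\mathbb E([u+\sigma\xi]).$$
For $u\ge0$ we have $0\le f(u)\le u$, so $0\le m_k\le kg$. For $0\le u\le1/2$,
$$f'(u)\ge1-2\exp(-1/(8\sigma^2))=1-1/(2L).$$
Hence $m_L\ge Lg\,\bar\gamma^L(1-1/(2L))^L\ge0.12\,Lg$. The root has value $Hm_L$. Q.E.D.

## B FROM IDEAL MODELS TO FINITE ONES

We prove Lemma 4. A non-expansive rule can react strongly to rare targets, so ordinary closeness of distribution functions is not enough. The filler lets us turn it into a coupling with uniformly small error.

### B.1 THE ROLE OF THE FILLER

For each round $s$ there is a deterministic interval $J_s$, of length at most $4H$, with two properties:

(a) It contains every round-$s$ target of the actions $\pm1$ in layers $k\ge1$.

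(b) An ideal filler target falls in any subinterval of $J_s$ of length $w$ with probability at least $w/(4H)$.

For a regular rule, take $J_s=[\gamma U_s(-1),\gamma U_s(1)]$, with $U_s$ as in Lemma 2. At an absorbing state all the Q-values are equal. Monotonicity and conservativeness therefore give, by induction on $s$,
$$U_s(-1)\le V_s(x)\le U_s(1)$$
at every state of any model with rewards in $[-1,1]$. This is (a). Property (b) holds because $U_s$ is nondecreasing and $H$-Lipschitz.

For a bounded rule, let $x_0$ be the filler and take $J_s=\gamma V_s(x_0)+[-2H,2H]$. This interval contains $[-H,H]$, and the filler target is uniform on it.

Property (a) holds for the same reasons in the finite models below.

### B.2 THE FINITE MODELS

Let $\eta=c_1\Lambda^{-2}T^{-3}$, where $c_1$ is a small absolute constant. Both $g_*$ and $\Delta$ are at least an absolute constant times $1/(\Lambda T)$. In particular $g_*\ge\eta$, so we can choose $h\in[\eta/2,\eta]$ with $g_*/h$ an integer.

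In (1), round $\sigma\xi$ to the nearest multiple of $h$, and replace it by $0$ when $|\xi|>1/\eta$. The latter event has probability at most $\eta$.

For each layer $k<L$ and each level $\ell\in h\mathbb Z$ with $|\ell|\le(L-k)(2+1/\eta)$, create $m=\lceil\eta^{-3}\rceil$ states, called *copies*. Give the root and all copies independent uniform signs. A transition to the next layer first draws the new level and then a uniformly random copy at that level.

For a regular rule, divide $[-1,1]$ into $\lceil1/\eta\rceil$ equal intervals, and let the filler be uniform over absorbing states whose rewards are the midpoints. For a bounded rule, keep the filler unchanged and let the copies draw names as in the ideal model. We allow repeated names for the moment.

There are $N=O(T\eta^{-5})$ states in all. Choose $C$ so that $|X|\ge N^2/\eta+4$. Unused elements of $X$ become isolated absorbing states.

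Ideal optimal values are bounded by $H$ and are $H$-Lipschitz in the level. Rounding and truncation therefore add at most $3H\eta$ per layer to the error in the optimal values. The total, $3HL\eta$, is at most $\Delta/10$ when $c_1$ is small. This proves property 2 of the lemma.

### B.3 COMPARING THE RUNS

Call two laws on $\mathbb R$ *$d$-close* if they can be coupled to differ by at most $d$ almost surely. By the quantile coupling, this holds exactly when their distribution functions satisfy $F(v-d)\le\tilde F(v)\le F(v+d)$ for all $v$.

Let $\mu_{k,\ell,t}$ be the law of $V_t$ at an ideal state in layer $k$ at level $\ell$. The argument of Lemma 2 shows that $\mu_{k,\ell,t}$ and $\mu_{k,\ell',t}$ are $H|\ell-\ell'|$-close.

Let $\mathcal F_k$ be generated by the signs, names and samples, from all rounds, of the finite states in layers at most $k$. Let $\mathcal F_{-1}$ be trivial. The runs in these layers are determined by $\mathcal F_k$. Given $\mathcal F_{k-1}$, the runs of the $m$ copies at one level of layer $k$ are independent and identically distributed.

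The Dvoretzky–Kiefer–Wolfowitz inequality [12] says that the empirical distribution function of $m$ independent, identically distributed variables is uniformly within $\eta$ of their common distribution function, except with probability $2\exp(-2m\eta^2)$. Apply it conditionally to the values $V_t$ of the copies, for every layer, level and round. There are $O(\eta^{-3})$ applications. For small $c_1$, they all succeed with probability at least $1-\eta$.

Put $d_k=k(H\eta+8H\eta/\delta)$. We claim that, if the applications in the layers below $k$ succeed, then the conditional law of $V_t$ given $\mathcal F_{k-1}$, at a finite state of layer $k$ and level $\ell$, is $d_k$-close to $\mu_{k,\ell,t}$.

For $k=0$ the two laws are equal. Assume the claim for $k$, and assume that the applications in layer $k$ also succeed. Fix a state in layer $k+1$, its sign, an action $a=\pm1$, and a round $s$. Let $\tilde F$ be the distribution function of its target given $\mathcal F_k$, and let $F$ be the ideal one. With $d'=d_k+H\eta$,
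$$F(v-d')-2\eta\le\tilde F(v)\le F(v+d')+2\eta. \tag{5}$$
The shift $d'$ accounts for the induction hypothesis and for the rounding of levels and filler rewards. One $\eta$ accounts for the empirical distributions, and the other for truncation.

Both laws are supported in $J_s$. By (b), the ideal law gives mass at least $2\eta$ to every subinterval of $J_s$ of length $w=8H\eta/\delta$. So for $v\ge\min J_s$,
$$F(v+d'+w)\ge\min\{1,\ F(v+d')+2\eta\}\ge\tilde F(v).$$
For $v<\min J_s$ we have $\tilde F(v)=0$. The same argument from the other end of $J_s$ gives $F(v-d'-w)\le\tilde F(v)$. Thus the two target laws are $d_{k+1}$-close.

Given $\mathcal F_k$ and the sign of the state, its targets are independent. The ideal targets are also independent given the sign. The extra actions of Model II have the same deterministic targets in both runs. Using the same sign and name, we can therefore couple the two whole histories within $d_{k+1}$ in the max norm. The rule and the summary operator are non-expansions, so the claim holds for $k+1$.

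At the root, this couples the histories within $d_L\le201H^4\eta$, except on an event of probability at most $\eta$. On that event they still differ by at most $4H$, by (a). The expected estimates therefore differ by at most $\Lambda(201H^4+4H)\eta$.

For a bounded rule, we finally condition on all names being distinct, so that the construction is a model on $X$. A repetition has probability at most $\eta$. By (a), the estimate ranges over an interval of length at most $4H\Lambda$, so conditioning changes its mean by at most $4H\Lambda\eta$.

Since $H^2\le T$, the total error is at most $210\Lambda T^2\eta=210c_1/(\Lambda T)$. This is at most $\Delta/10$ for small $c_1$, which proves property 3. Property 1 is clear from the construction. Q.E.D.
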